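# Learning and Verifying Graphs by Edge Counting: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Reyzin and Srivastava that $O(n\log n)$ edge counting queries determine the connected components of a hidden graph. We give a proof that applies one rule, once, to each vertex in a fixed order. It needs no amortized analysis, graph traversal or spanning forest, and it gives the explicit bound $n\lceil\lg n\rceil+2n$. We also derive their one-query verification theorem in a few lines from a classical four-term identity. Finally, we use that identity to determine exactly when their fingerprinting test for matrices works, which corrects their statement in characteristic two.

## 1 Introduction

Imagine a shelf of reagents, some pairs of which react. We may mix any selection and measure how many reacting pairs it contains. We would like to divide the reagents into as many groups as possible with no reaction between different groups. On another day we may be handed a chart of all the reactions and asked whether it is correct. Both tasks concern a hidden simple graph $G=(V,E)$ on $n$ vertices, to which we have one kind of access:

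- **Edge counting query (EC):** for $S\subseteq V$, the answer $\mathbf{EC}(S)$ is the number of edges with both ends in $S$.

The first task is to learn the **partition** of $G$ into connected components. Reyzin and Srivastava [10, Theorem 5] solve it deterministically with $O(n\lg n)$ queries. We take this to be their main theorem, and a simpler proof of it is our main contribution. Their algorithm has each new vertex look back for all the components it touches, and there may be many. Ours has each component look ahead for the first vertex that will touch it, and there is at most one.

The second task is **verification**, the subject of their other principal result [10, Theorem 10]. We prove it at full strength as well, although here the idea is classical and we claim only the presentation.

Section 2 reviews the earlier arguments, and Sections 3 and 4 treat learning and verification. No proof below depends on a cited result.

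## 2 Previous Work

Reyzin and Srivastava [10] insert vertices one at a time and run a binary search for every existing component adjacent to the new vertex. One insertion can require many searches, so they bound the total by a potential argument with three cases.

The simplest other proof we know of is due to Harvey [4, Theorem 5.10]; see also the account in [2, Section 5]. It uses cut queries, which can be simulated because $\mathbf{EC}(V)-\mathbf{EC}(S)-\mathbf{EC}(V\setminus S)$ edges leave $S$. Harvey grows a spanning forest in the manner of Prim's algorithm, using two binary searches to locate the ends of each new edge. Lee [5, Lemma 9] gives a recent proof of the same bound that also builds a forest. We compare our proof with Harvey's in Section 3.

More elaborate methods give better bounds. Apers et al. [2] find a spanning forest with $O(n)$ cut queries using randomization, and Liao and Chakrabarty [6] do so deterministically with $O(n\log n/\log\log n)$.

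The structure that our algorithm computes is the *elimination forest* of sparse matrix factorization; see Schreiber [11] and Liu [7]. The forest and its relation to connected components are well known. Our observation is that each of its parent pointers can be found by one binary search over a fixed chain of sets. We have not seen it used this way before.

For verification, the proof in [10] studies the parity of a random induced subgraph through a case analysis and conditional probabilities. A shorter route is the standard fact that a nonzero multilinear polynomial of degree $d$ is nonzero on at least a $2^{-d}$ fraction of $\{0,1\}^n$. This goes back to Muller [8] and Reed [9] over $\mathbb F_2$ and is a form of the Schwartz–Zippel lemma; see [1]. Reed's decoder recovers a top coefficient from each of many disjoint subcubes. Section 4 is that argument for $d=2$, stated directly for graphs.

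## 3 Graph Learning

Number the vertices $1,\dots,n$.

**Theorem 1** *The **partition** of a hidden graph on $n$ vertices can be learned deterministically with at most $n\lceil\lg n\rceil+2n$ **EC** queries.*

*Proof.* Take boxes numbered $1,\dots,n$ and put vertex $v$ in box $v$. For $v=1,\dots,n$, do the following.

- *Phase $v$*: Let $B$ be the contents of box $v$. Find the least vertex $p>v$ with a neighbor in $B$, and pour $B$ into box $p$. If there is none, set $p=n+1$ and leave $B$ in place.

Note that at the start of phase $v$ we have $B\subseteq\{1,\dots,v\}$, and each vertex $t\ge v$ is still in box $t$.

We claim that the nonempty boxes at the end are the components. Each nonempty box always induces a connected subgraph, since $B$ is poured only into a box holding a neighbor of $B$. Conversely, let $\{u,w\}$ be an edge with $u<w$. In any phase $v<w$ with $u\in B$, the vertex $w$ is a candidate for $p$, so $v<p\le w$. Thus $u$ keeps moving forward, cannot jump over box $w$, and joins $w$ there. Boxes are never split, so the two stay together. This proves the claim.

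It remains to find $p$. Let $T_t=\{t,\dots,n\}$, with $T_{n+1}=\varnothing$, and query $T_1,\dots,T_n$ before the first phase. In phase $v$, for $v<t\le n+1$, one further query gives

$$f(t)=\mathbf{EC}(B\cup T_t)-\mathbf{EC}(T_t),$$

the number of edges inside $B$ or between $B$ and $T_t$. Hence $f(v+1)-f(t)$ counts the edges between $B$ and $\{v+1,\dots,t-1\}$, and

$$p\ge t\iff f(t)=f(v+1).$$

After one query for $f(v+1)$, binary search finds $p$ among its at most $n$ possible values with at most $\lceil\lg n\rceil$ queries. The total is at most $n+n(1+\lceil\lg n\rceil)$. $\square$

The algorithm never searches for an edge, and the pair $\{v,p\}$ need not be one. It also has no separate procedure for finishing one component and starting another.

Table 1 compares the proofs. Harvey's algorithm returns a spanning forest, which is more than the theorem asks for. In fairness we therefore also list a trimmed version, which searches only for the unreached end of each new edge.

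| Proof | Binary searches per vertex | Range searched | Also needs |
|---|---|---|---|
| Reyzin–Srivastava [10] | one per adjacent component | current components | potential argument |
| Harvey [4] | two | reached, then unreached vertices | cut simulation, a restart for each component |
| Harvey, trimmed | one | unreached vertices | a restart for each component |
| Theorem 1 | one | the fixed interval after $v$ | $n$ queries made in advance |

**Table 1.** Proofs of the $O(n\lg n)$ bound for learning partitions.

The trimmed version is also short, and our margin over it is smaller than over the published proofs. The difference is that its order of visits and its search range depend on the graph. To test whether the reached set $B$ has a neighbor in a set $X$ of unreached vertices, it must ask for both $\mathbf{EC}(B\cup X)$ and $\mathbf{EC}(X)$. In Theorem 1 the order and all the sets $X$ are fixed beforehand, so the traversal disappears and each comparison is a single query.

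## 4 Graph Verification

We are now given a graph $G=(V,E)$ and must decide whether it equals a hidden graph $G^*=(V,E^*)$. We write $\mathbf{EC}(S,H)$ for the number of edges of a graph $H$ inside $S$, and $R+u$ for $R\cup\{u\}$.

**Theorem 2** *There is a randomized algorithm making one **EC** query that always accepts if $G=G^*$, and rejects with probability at least $1/4$ if $G\ne G^*$.*

*Proof.* As in [10], choose $Q\subseteq V$ uniformly and accept if and only if $\mathbf{EC}(Q,G)=\mathbf{EC}(Q,G^*)$. Equal graphs are always accepted.

Suppose $\{u,v\}$ is an edge of exactly one of the graphs. The subsets of $V$ fall into disjoint quadruples $R,\ R+u,\ R+v,\ R+u+v$, where $R\subseteq V\setminus\{u,v\}$. In any graph $H$, adding $u$ to $R+v$ brings in the same edges as adding $u$ to $R$, together with $\{u,v\}$ if it is present. So

$$\mathbf{EC}(R+u+v,H)-\mathbf{EC}(R+v,H)-\mathbf{EC}(R+u,H)+\mathbf{EC}(R,H)$$

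is $1$ if $\{u,v\}$ is an edge of $H$, and $0$ otherwise. The counts for $G$ and $G^*$ therefore differ on at least one set in every quadruple. $\square$

The parity lemma [10, Lemma 11] is not needed, but it also follows, since four integers with signed sum $1$ cannot all be even. The bound $1/4$ is exact for this test when the graphs differ in a single edge.

**Corollary 3** *For $0<\epsilon<1$, any **graph** can be verified with one-sided error at most $\epsilon$ using $\lceil\log_{4/3}(1/\epsilon)\rceil$ **EC** queries.*

*Proof.* An incorrect graph passes $k$ independent tests with probability at most $(3/4)^k$. $\square$

### 4.1 Relation to Fingerprinting

Freivalds [3] compares matrices $A$ and $B$ through $Ax$ and $Bx$ for a random vector $x$. Theorem 13 of [10] states that for distinct symmetric matrices over a field, the scalars $x^TAx$ and $x^TBx$ already differ with probability at least $1/4$. This needs a restriction on the field. In characteristic two, the matrices

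$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&0\end{pmatrix}$$

give $x^TAx=2x_1x_2=0=x^TBx$ for all $x$. The quadruples yield the exact condition.

**Theorem 4** *Let $A$ and $B$ be $n\times n$ matrices over a field, and let $C=A-B$. If $C$ has zero diagonal and $C+C^T=0$, then $x^TAx=x^TBx$ for all $x\in\{0,1\}^n$. Otherwise $\mathbb P[x^TAx\ne x^TBx]\ge1/4$ for uniform $x\in\{0,1\}^n$.*

*Proof.* If $x$ is the characteristic vector of $S$, then $x^TCx$ equals

$$q(S)=\sum_{i\in S}C_{ii}+\sum_{i,j\in S,\ i<j}(C_{ij}+C_{ji}).$$

This gives the first claim. Next suppose $C_{uv}+C_{vu}\neq0$ for some $u\ne v$. For every $R$ avoiding $u$ and $v$,

$$q(R+u+v)-q(R+v)-q(R+u)+q(R)=C_{uv}+C_{vu},$$

because each term that does not involve both $u$ and $v$ cancels. So $q$ is nonzero somewhere in every quadruple.

In the remaining case, $q(S)=\sum_{i\in S}C_{ii}$ and some $C_{uu}\ne0$. Then $q$ is nonzero on at least one of $R$ and $R+u$ for every $R$ avoiding $u$, so the probability is at least $1/2$. $\square$

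For distinct symmetric matrices in characteristic other than two, $C+C^T=2C\ne0$, so we recover [10, Theorem 13] over every such field. The variant in its footnote, which assumes $A+A^T\ne B+B^T$, holds over all fields.

## 5 Discussion

The proof of Theorem 1 uses the answers only to test two numbers for equality. It therefore applies unchanged when edges have positive weights and a query returns the total induced weight. By Theorem 4, verification also works for real weights of either sign.

An **EC** answer can carry about $2\lg n$ bits, of which each comparison uses one. The algorithms of [2, 6] extract more, at the cost of much longer proofs. Since all of our searches run over the same chain $T_1\supset\dots\supset T_n$, it would be interesting to know whether several of them can share queries, giving an equally short proof of an $o(n\lg n)$ bound.
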